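# Confusions of Error-Bounded Block Decoders without Sphere Packing: Order-Sharp Bounds at Finite Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the decoder for the additive white Gaussian noise (AWGN) channel that outputs a codeword if it is the only one within distance $R$ of the received block, and erases otherwise. The noise norm exceeds $R$ with probability $\varepsilon\le1/2$. Han et al. bounded the probability of an undetected error (confusion) when the decision spheres are disjoint. We obtain upper bounds without this assumption. For equal-energy codebooks in $n\ge3$ real dimensions with signal-to-noise ratio (SNR) $\gamma\ge1/n$, the largest confusion probability over all codebook sizes and distances is, up to absolute constant factors,
$$\varepsilon\min\Big\{1,\sqrt{(\gamma+\ln(1/\varepsilon))/n}\Big\}.$$
For arbitrary energies and any fixed rate below $1/2$ bit per dimension, the upper bound holds without $\gamma$, with a rate-dependent constant. The threshold $1/2$ is sharp for the worst codeword. For disjoint spheres and equidistant constellations, we show that the lower bound of Han et al. can fail, and prove a replacement that is exponentially larger at every fixed code rate in $(0,1)$.

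**Index Terms:** Finite blocklength, bounded decoder, undetected error, log-concavity.

## I. Introduction

A block error can reach the upper protocol layers in two forms. An erasure is announced and can be repaired by retransmission. A confusion delivers a wrong message without warning. Protocols usually allow only for the first, so it matters when the second is rare.

Han et al. [1] examined this question for a decoder whose decision regions are spheres. Their main results are a lower and an upper bound on the confusion probability [1, Theorems 2 and 3]. Both require the spheres to be disjoint.

This requirement is severe. For fixed $\varepsilon$ and $\gamma$, Rankin's bound [4] limits the asymptotic rate of such codebooks to $\max\{0,\frac12\log_2(\gamma/2)\}$, whereas the capacity is $\frac12\log_2(1+\gamma)$. The upper bound of [1] also grows linearly with the number of codewords, and the lower bound rests on an approximate count of neighbors.

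In this work we show that an equal-energy codebook needs no distance or size condition for confusions to be rare. We determine the worst case up to absolute constants, simultaneously in blocklength, SNR and $\varepsilon$. For $\varepsilon\le1/2$ and $\gamma\ge1/n$, the confusion probability is $o(\varepsilon)$ for all such codebooks if and only if $\gamma+\ln(1/\varepsilon)=o(n)$. Below $1/2$ bit per dimension we also remove the equal-energy assumption, a direction proposed in [1].

The key step is a bound on the margin by which a wrong codeword can beat all the others. It does not depend on the number of codewords. Separately, we correct and exponentially strengthen the lower bound of [1] for disjoint spheres.

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV states the bounds, and Sec. V examines their dependence on the parameters. Sec. VI gives examples and Sec. VII concludes. The longer proofs are in the appendices.

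## II. Related Works

The trade-off between erasures and undetected errors goes back to Forney [5]. Barg [6] studied exponents for bounded-distance decoding of spherical codes, and Dolinar et al. [7] used a bounded-angle test to detect errors. Hayashi and Tan [8] treated rates near capacity, and Sauter et al. [9] gave achievability bounds for short blocks. These works mainly concern well-chosen or random codes.

The closest works are [1] and its sequels [2], [3]. The extended version [2] keeps the disjointness assumption and the upper bound of [1]. It restates the lower bound as an estimate under a hypothesis on the distance spectrum. The paper [3] carries the analysis over to quadrature amplitude modulation. We know of no earlier bound of order $n^{-1/2}$ for this decoder that covers every equal-energy codebook.

Several of our tools are classical. Separating the norm of the output from its direction is due to Shannon [10]. A factor $n^{-1/2}$ from anti-concentration is familiar in random coding [11]. Our margin bound uses Prékopa's theorem [12], which states that marginals of log-concave functions are log-concave. Our lower bound uses the Johnson–Elias counting argument. Ashikhmin and Barg [13] and Litsyn [14] derived converses from such forced terms of the distance distribution.

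## III. Error-Bounded Decoding with Overlapping Spheres

A codebook $\mathcal X\subset\mathbb R^n$ consists of $N\ge2$ distinct, equally likely codewords. The receiver observes $y=x+w$ with $w\sim\mathcal N(0,I_n)$. The codebook has *equal energy* if $\|x\|^2=n\gamma$ for all $x\in\mathcal X$.

Throughout, $n\ge3$, $0<\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$. The radius $R$ is defined by $\Pr(\|w\|>R)=\varepsilon$. Standard bounds on the median and tail of the $\chi^2$ distribution [15], [16] give
$$n-1<R^2\le n+2\sqrt{nL}+2L.\tag{1}$$
The letter $C$ denotes positive absolute constants that may change from line to line.

The decoder outputs $\hat x$ if $\hat x$ is the only codeword with $\|y-\hat x\|\le R$. Otherwise it erases, so it never outputs a list. Let $P_{\rm con}(x)$ be the probability of a wrong output when $x$ is sent. Let $P_{\rm con}$ and $P_{\rm ers}$ be the average confusion and erasure probabilities.

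A confusion requires $\|w\|>R$, and this event excludes correct decoding. Hence
$$P_{\rm con}(x)\le\varepsilon,\qquad P_{\rm ers}\ge\varepsilon-P_{\rm con}.\tag{2}$$
When spheres overlap, the total block error rate may exceed $\varepsilon$. The excess consists of erasures.

If the minimum distance satisfies $D_{\min}\ge2R$, this is the decoder of [1]. Write $P_{\rm pair}(D)=\Pr(\|w-v\|\le R)$ for $\|v\|=D$. In the disjoint case,
$$P_{\rm con}=\frac1N\sum_{x\ne x'}P_{\rm pair}(\|x-x'\|).\tag{3}$$
The upper bound of [1] replaces every distance in (3) by the smallest admissible one.

## IV. Bound Analysis

### A. Lower Bound for Disjoint Spheres

Here we use the coded model of [1], [2]. The code has $M^k$ words of length $n$ over $M$ symbols, and squared Euclidean distance equals $\Delta$ times Hamming distance. In this model only, the noise may have more than $n$ real dimensions. Put
$$S_d=\binom nd(M-1)^d,\qquad B(d)=M^{k-n}S_d\,P_{\rm pair}(\sqrt{\Delta d}).$$
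Theorem 2 of [1] asserts $P_{\rm con}\ge B(d_{\rm H})$, where $d_{\rm H}=2\min\{t:\sum_{h\le t}S_h>M^{n-k}\}$. Sec. VI gives a counterexample. The following bound is valid.

**Theorem 1.** *Assume $D_{\min}\ge2R$ and $R^2\ge(M-1)(n-1)$. Let $t,d\in\{1,\dots,n\}$ satisfy*
$$d\ge J_t+\frac{(d+1)M^{n-k}}{S_t},\qquad J_t=2t-\frac{Mt^2}{(M-1)n}.\tag{4}$$
*Then $P_{\rm con}\ge B(d)\ge e^{d'-d}B(d')$ for every integer $d'\ge d$.*

*Proof.* See Appendix A. ∎

A constellation of $M$ equidistant points needs $M-1$ dimensions. The noise dimension is then at least $(M-1)n$, so the assumption on $R$ follows from (1) in that dimension.

### B. Margin of a Wrong Codeword

A confusion occurs only when the acceptance threshold falls between the best and the second-best codeword. The next lemma bounds the length of this gap. Index $0$ represents the transmitted codeword.

**Lemma 1.** *Let $U$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, and let $\kappa>0$. Put $t_0=0$ and $t_j=\langle a_j,U\rangle-b_j$ for $1\le j\le K$, where $\|a_j\|^2\le2m\kappa b_j$. Define*
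$$G=\max_{j\ge1}\Big(t_j-\max_{0\le l\le K,\ l\ne j}t_l\Big)_+.$$
*Then, for every $K$,*
$$\mathbb E\,G\le96\,\kappa\,\Pr\big(\max_jt_j>0\big).$$

*Proof.* See Appendix B. ∎

### C. Upper Bounds without a Distance Condition

Put
$$\Theta=\min\Big\{1,\sqrt{(\gamma+L)/n}\Big\}.$$

**Theorem 2.** *For every equal-energy codebook and every codeword $x$,*
$$P_{\rm con}(x)\le C\varepsilon\Theta.\tag{5}$$
*If $\gamma\ge1/2$ and $\delta$ is the error probability of ordinary maximum-likelihood decoding when $x$ is sent, then also*
$$P_{\rm con}(x)\le C\delta\sqrt{\gamma\ln(e/\delta)/n}.\tag{6}$$

*Proof.* See Appendix C. ∎

By (2), every equal-energy codebook therefore satisfies $P_{\rm ers}\ge(1-C\Theta)\varepsilon$. It also satisfies $P_{\rm con}\le2C\Theta P_{\rm ers}$ whenever $C\Theta\le1/2$.

The next result allows any constellation and any energies.

**Theorem 3.** *Let $0<\eta<1/2$. For every codebook with $N\le(2-2\eta)^{n/2}$ and every codeword $x$,*
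$$P_{\rm con}(x)\le C_\eta\,\varepsilon\min\{1,\sqrt{L/n}\},$$
*where $C_\eta$ depends only on $\eta$.*

*Proof.* See Appendix D. ∎

The right side of (3) remains an upper bound for overlapping spheres, and for well-separated codewords it can be much smaller than these bounds. Theorems 2 and 3 also apply when it exceeds one.

## V. Sensitivity of the Bounds

### A. Upper Bounds versus Blocklength, Power and Rate

**Theorem 4.**

1. *Two codewords at distance $1$ have $P_{\rm con}\ge\varepsilon\min\{1,\sqrt{L/n}\}/C$.*
2. *For every $\gamma\ge1/n$, some equal-energy codebook has $P_{\rm con}\ge\varepsilon\Theta/C$.*
3. *Some codebook with $N\le C\sqrt n\,2^{n/2}$ contains a codeword with $P_{\rm con}(x)\ge\varepsilon/C$.*

*Proof.* See Appendix E. ∎

Part 2 shows that (5) is sharp up to an absolute constant, both on average and for the worst codeword. Parts 1 and 3 show that neither the order nor the rate threshold of Theorem 3 can be improved.

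### B. Lower Bound versus Blocklength

**Corollary 1.** *In the setting of Theorem 1, fix $M$ and let $k/n\to\varrho\in(0,1)$. Let $\theta\in(0,1-1/M)$ solve $H_M(\theta)=1-\varrho$, where $H_M$ is the $M$-ary entropy. Then*
$$P_{\rm con}\ge\exp\Big(\frac{M\theta^2}{M-1}\,n-o(n)\Big)B(d_{\rm H}).$$

*Proof.* Take the least $t$ with $S_t\ge(n+1)M^{n-k}$, and put $d=\lceil J_t\rceil+1$. For large $n$, we have $d\le n$ and (4) holds. Stirling's formula gives $t/n\to\theta$ and $d_{\rm H}/n\to2\theta$. Apply Theorem 1 with $d'=d_{\rm H}$. ∎

## VI. Numerical Examples

Consider the binary code $\{0000,1100,1011,0111\}$. Here $d_{\rm H}=2$ and $B(2)=\frac32P_{\rm pair}(\sqrt{2\Delta})$. Disjointness forces $\Delta\ge2R^2>6$. Every word has one neighbor at Hamming distance $2$ and two at distance $3$. By (7) below,
$$P_{\rm con}\le(1+2e^{-3/2})P_{\rm pair}(\sqrt{2\Delta})<B(d_{\rm H}).$$
Thus [1, Theorem 2] does not hold for all codes.

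For binary $(256,128)$ codes, $d_{\rm H}=60$. With $t=32$ we have $J_t=56$ and $S_t>2^{135}$, so (4) holds with $d=57$. Disjointness then forces $\Delta/4\ge255/57$. By (7), $B(h+1)/B(h)\le\frac{199}{58}e^{-255/57}<0.04$ for $h\ge57$. Theorem 1 therefore gives $P_{\rm con}>10^4B(d_{\rm H})$.

## VII. Conclusion and Outlooks

For equal-energy codebooks, the rarity of confusions does not depend on sphere packing. With $\varepsilon\le1/2$ and $\gamma\ge1/n$, the worst confusion probability has order $\varepsilon\Theta$. We have not optimized the constants, so this scaling law does not yet give numerical guarantees for very short blocks.

It remains open whether the average confusion probability of unequal-energy codebooks is $O(n^{-1/2})$ at every fixed rate. Theorem 4 excludes this only for the worst codeword.

## Appendix A: Proof of Theorem 1

With $\varphi$ the Gaussian density, $P_{\rm pair}(D)=\int_{\|z\|\le R}\varphi(z+De_1)\,dz$. Differentiation gives $(\ln P_{\rm pair})'(D)\le-(D-R)\le-D/2$ for $D\ge2R$. Hence
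$$P_{\rm pair}\big(\sqrt{\Delta(h+1)}\big)\le e^{-\Delta/4}P_{\rm pair}\big(\sqrt{\Delta h}\big)\quad\text{if }\Delta h\ge4R^2.\tag{7}$$
For such $h\le n$,
$$\frac{B(h+1)}{B(h)}\le\frac{(M-1)(n-h)}{h+1}e^{-\Delta/4}\le\frac{R^2}he^{-R^2/h}\le\frac1e.\tag{8}$$

For an $M$-ary word $z$, consider the $m_z$ codewords at Hamming distance $t$ from $z$. Suppose a fraction $q_i$ of them differ from $z$ in position $i$. By Cauchy–Schwarz, at most $m_z^2(2q_i-\frac M{M-1}q_i^2)$ ordered pairs differ in that position. Since $\sum_iq_i=t$, their pairwise distances sum to at most $J_tm_z^2$.

Give a pair at distance $h$ the weight $d+1-h$. The ordered pairs of distinct codewords around $z$ have total weight at least $(d+1-J_t)m_z^2-(d+1)m_z$. Now sum over $z$, using $\sum m_z=M^kS_t$ and $\sum m_z^2\ge M^{2k-n}S_t^2$. By (4), the sum is at least $M^{2k-n}S_t^2$.

A pair at distance $h$ is counted a number $I_h$ of times that depends only on $h$. Since $\sum_hS_hI_h=S_t^2$, we have $I_h\le S_t^2/S_h$. Let $W_h$ be the average number of neighbors at distance $h$. Dropping the nonpositive weights gives
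$$\sum_{h=1}^d(d+1-h)\frac{W_h}{M^{k-n}S_h}\ge1.\tag{9}$$

If $W_h>0$ and $1\le h\le d$, disjointness gives $\Delta h\ge4R^2$. Then (8) yields $B(h)\ge e^{d-h}B(d)\ge(d+1-h)B(d)$. By (3) and (9),
$$P_{\rm con}\ge\sum_{h=1}^d\frac{W_h}{M^{k-n}S_h}B(h)\ge B(d).$$
By (9), at least one such $h$ exists. So $\Delta d\ge4R^2$, and (8) gives the second inequality. ∎

## Appendix B: Proof of Lemma 1

Dividing all scores by $\kappa$, we may assume $\kappa=1$. Regard the $t_j$ and $G$ as functions on the unit ball. An index with $b_j\ge\|a_j\|$ has $t_j\le0$ there and can be deleted. The remaining indices satisfy $b_j>0$ and $\|a_j\|\le2m$.

**Step 1: Estimates on the ball.** Evaluate the scores at a point $X$ uniform in the ball. Put
$$F=\max_{j\ge0}t_j,\qquad q=\Pr(F>0),\qquad G_j=t_j-\max_{l\ne j}t_l.$$
For $j\ge1$, write $p_j=\Pr(G_j>0)=e^{-\ell_j}$. Indices with $p_j=0$ contribute nothing to the sums below.

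The events $\{G_j>0\}$ are disjoint, and on each of them $0<G_j\le t_j=F$. Thus $\sum p_j\le q$ and $G=\sum_{j\ge1}(G_j)_+$.

The standard bound $\mathbb Ee^{\langle a,X\rangle}\le e^{\|a\|^2/(2m)}$ gives $\mathbb Ee^{\lambda t_j}\le e^{b_j\lambda(\lambda-1)}$ for all real $\lambda$. Taking $\lambda=1/2$ shows $b_j\le4\ell_j$. Taking $\lambda=-1$ then shows
$$\Pr(t_j\le-9\ell_j)\le e^{-\ell_j}.\tag{10}$$
Taking $\lambda=1$ gives $\mathbb E[e^{t_j}\mid G_j>0]\le e^{\ell_j}$. By the inequalities of Jensen and Markov,
$$\mathbb E(G_j)_+\le\ell_jp_j,\qquad\Pr(G_j>0,\ F\le\ell_j+1)\ge p_j/2.\tag{11}$$

**Step 2: Three classes of indices.**

(i) If $\ell_j<8$, then $\mathbb E(G_j)_+\le8p_j$ by (11).

(ii) Suppose $\ell_j\ge8$ and $\Pr(F\le2\ell_j)\ge e^{-\ell_j/2}$. Since $G_j\ge t_j-F$, (10) gives
$$\Pr(G_j>-11\ell_j)\ge e^{-\ell_j/2}-e^{-\ell_j}\ge e^{-3\ell_j/4}.$$
The function $G_j$ is concave, so $\{(x,g):\|x\|\le1,\ G_j(x)>g\}$ is convex. By Prékopa's theorem, $g\mapsto\ln\Pr(G_j>g)$ is concave. It falls by at least $\ell_j/4$ on $[-11\ell_j,0]$. Hence $\Pr(G_j>g)\le p_je^{-g/44}$ for $g\ge0$, and $\mathbb E(G_j)_+\le44p_j$.

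(iii) The remaining indices have $\ell_j\ge8$ and $\Pr(F\le2\ell_j)<e^{-\ell_j/2}$. If one exists, then $q>1-e^{-4}>1/2$. Group them by $i=\lfloor\ell_j\rfloor$. In a nonempty group, $\ell_j+1\le i+2\le2\ell_j$. Disjointness and (11) bound the sum of the $p_j$ in the group by
$$2\Pr(F\le i+2)\le2e^{-i/2}.$$
By (11), this class contributes at most $\sum_{i\ge8}2(i+1)e^{-i/2}<1<2q$.

Together, the three classes give $\mathbb EG(X)\le46q$.

**Step 3: Passing to the sphere.** Write $X=\rho U$ with $\rho$ independent of $U$, and put $q'=\Pr(F(U)>0)$. Since all $b_j>0$, we have $q\le q'$.

The function $G$ is $4m$-Lipschitz. Hence
$$G(U)\le G(X)+4\cdot\mathbf 1\{F(U)>0\}\quad\text{whenever }\rho\ge1-1/m.$$
This condition on $\rho$ has probability at least $1/2$. Therefore $\mathbb EG(U)\le2\,\mathbb EG(X)+4q'\le96q'$. ∎

## Appendix C: Proof of Theorem 2

Put $A=\sqrt{n\gamma}$. Write the codewords as $Au_0,\dots,Au_{N-1}$, with $Au_0$ sent. Decompose the output as
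$$y=rV,\qquad V=c\,u_0+\sqrt{1-c^2}\,U,$$
where $r=\|y\|$. The vector $U$ is uniform on the unit sphere of $u_0^\perp$ and independent of $(r,c)$. Given $c$, the density of $r$ is
$$p(r)\propto r^{n-1}e^{-r^2/2+Acr}.$$

Codeword $j$ lies within $R$ of $y$ exactly when
$$\langle u_j,V\rangle\ge\tau(r):=\frac{r^2+A^2-R^2}{2Ar}.\tag{12}$$
Let $t_j=\langle u_j,V\rangle-c$ and define $G$ as in Lemma 1. Given $V$, a confusion requires $\tau(r)$ to lie in an interval of length $G$. Put
$$g(c)=\mathbb E[G\mid c],\qquad q(c)=\Pr\big(\max_jt_j>0\mid c\big).$$

**Step 1: The mean margin.** With $s_j=\langle u_j,u_0\rangle$,
$$t_j=\sqrt{1-c^2}\,\langle u_j-s_ju_0,U\rangle-c(1-s_j).$$
We have $\|u_j-s_ju_0\|^2\le2(1-s_j)$. For $0<c<1$, Lemma 1 thus applies with $m=n-1$ and $\kappa=(1-c^2)/(mc)$. It gives
$$g(c)\le Cq(c)\frac{1-c^2}{nc}.\tag{13}$$
We also have, for all $c\in(-1,1)$,
$$g(c)\le Cq(c)\big(n^{-1/2}+|c|\big).\tag{14}$$
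For $c\ge c_*:=n^{-1/2}$, this follows from (13).

For $c<c_*$, keep $U$ fixed and replace $c$ by $c_*$. This moves $V$ by at most $2(c_*+|c|)$. The function $G$ is $2$-Lipschitz in $V$ and vanishes unless $\max_jt_j>0$. Hence $g(c)\le g(c_*)+4(c_*+|c|)q(c)$. Finally, $q(c_*)\le q(c)$ because each $t_j/\sqrt{1-c^2}$ is nonincreasing in $c$. This proves (14).

**Step 2: Typical radii.** Define
$$\xi=\langle w,u_0\rangle=rc-A,\qquad Z=\big|\|w\|^2-n\big|+A|\xi|.$$
Both are functions of $(r,c)$, since $\|w\|^2=r^2-2Arc+A^2$. Put $\omega=1$ if $\gamma\ge1/2$, and $\omega=1+\xi^2$ otherwise.

Fix $c$, and let $H$ be the set of $r$ with $\|w\|>R$ and $Z\le n/4$. On $H$,
$$r^2-A^2=\|w\|^2+2A\xi\ge\frac n2,\qquad\tau'(r)=\frac{r^2-A^2+R^2}{2Ar^2}\ge\frac n{4Ar^2}.$$
We claim that $Ar\,g(c)\le C\omega q(c)$ on $H$.

- If $\xi\ge-A/2$, then $c\ge A/(2r)$ and $1-c^2\le\|w\|^2/r^2\le5n/(4r^2)$. The claim follows from (13).
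- If $\xi<-A/2$, then $A^2/2<Z\le n/4$, so $\gamma<1/2$ and $r\le2\sqrt n$. Also $r|c|\le|\xi|$ and $A\le2|\xi|$. By (14), $Ar\,g(c)\le Cq(c)A(2+|\xi|)\le C\omega q(c)$.

The function $\tau$ is increasing on $[A,\infty)$, which contains $H$. Changing variables from $r$ to $\tau$ and averaging over $U$ gives
$$\Pr(\text{confusion},\ Z\le n/4\mid c)\le g(c)\sup_H\frac p{\tau'}\le\frac Cn\,q(c)\sup_H(\omega rp).\tag{15}$$

**Step 3: Integration along the ray.** Direct differentiation gives $(rp)'=(n-\|w\|^2-A\xi)p$. When $\omega=1+\xi^2$, we also have $r\omega'=2\xi(A+\xi)$. For either choice of $\omega$,
$$|(\omega rp)'|\le3\omega(1+Z)p.$$
The function $\omega rp$ vanishes at infinity. Moreover, $\|w\|$ increases with $r$ for $r>A$, so it stays above $R$ beyond any point of $H$. Therefore
$$\sup_H(\omega rp)\le3\,\mathbb E\big[\omega(1+Z)\mathbf 1\{\|w\|>R\}\mid c\big].$$

Let $\mathcal E=\{\|w\|>R,\ \max_jt_j>0\}$, which contains the confusion event. Insert the last bound in (15) and use the independence of $U$ and $(r,c)$. On $\{Z>n/4\}$, use $1\le4Z/n$. This yields
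$$P_{\rm con}(x)\le\frac Cn\,\mathbb E\big[\omega(1+Z)\mathbf 1_{\mathcal E}\big].\tag{16}$$

**Step 4: Moments.** Both $Y=\xi$ and $Y=\|w\|-\sqrt n$ satisfy $\Pr(|Y|>s)\le Ce^{-s^2/C}$. Integrating this tail bound gives, for any event $\mathcal F$ of positive probability and $1\le i\le8$,
$$\mathbb E\big[|Y|^i\mid\mathcal F\big]\le C\ln^{i/2}\big(e/\Pr(\mathcal F)\big).\tag{17}$$

For (5), we may assume $\gamma+L\le n$ by (2). Enlarge $\mathcal E$ to $\mathcal F=\{\|w\|>R\}$. Given $\mathcal F$, (17) bounds the second moment of $\|w\|^2-n$ by $CnL$. The direction of $w$ is still uniform and independent of $\|w\|$, so $\mathbb E[\xi^4\mid\mathcal F]\le C$. By Cauchy–Schwarz,
$$\mathbb E[\omega(1+Z)\mid\mathcal F]\le C\big(\sqrt{nL}+A\big).$$
Now (16) gives (5).

For (6), we have $\omega=1$. Since $P_{\rm con}(x)\le\delta$, we may assume $\ln(e/\delta)\le n$. Enlarge $\mathcal E$ to $\mathcal F=\{\max_jt_j>0\}$, which has probability $\delta$. By (17),
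$$\mathbb E[1+Z\mid\mathcal F]\le C(\sqrt n+A)\sqrt{\ln(e/\delta)}.$$
Now (16) gives (6). ∎

## Appendix D: Proof of Theorem 3

By (2), we may assume $L\le n$. Translate the sent codeword to $0$. Let the others be $x_j$, with $D_j=\|x_j\|$. Write $w=\rho U$, with $U$ uniform on the unit sphere and independent of $\rho=\|w\|$. Say that $j$ *covers* if $\|w-x_j\|\le R$, that is, if
$$\langle x_j,U\rangle\ge f_j(\rho):=\frac{\rho^2+D_j^2-R^2}{2\rho}.\tag{18}$$
Call $j$ *near* if $D_j^2\le(2-\eta)R^2$, and *far* otherwise. In a confusion, $\rho>R$ and either a far codeword covers or exactly one near codeword does.

**Far codewords.** Such a codeword covers only if $U$ lies in a cap of half-angle $\arcsin(R/D_j)$. This cap has measure at most $(R/D_j)^{n-1}$. The far codewords therefore contribute at most
$$\varepsilon N(2-\eta)^{-(n-1)/2}\le C_\eta\varepsilon/\sqrt n.$$

**Near codewords.** For $\rho\ge R$, we have $f_j'\ge\eta/2$ and $|f_j''|\le1/R$. Fix $\rho_0\ge R$ and put
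$$t_j=\frac{\langle x_j,U\rangle-f_j(\rho_0)}{f_j'(\rho_0)}.$$
Since $f_j(\rho_0)\ge D_j^2/(2\rho_0)$, these scores satisfy Lemma 1 with $m=n$ and $\kappa=2\rho_0/(\eta n)$.

Let $\rho=\rho_0+s$ with $0\le s\le1$. By Taylor's theorem, $j$ covers if $s\le t_j-1/(\eta R)$, and does not cover if $s>t_j+1/(\eta R)$. The values of $s$ at which exactly one near codeword covers thus have total length at most $G+2/(\eta R)$. By Lemma 1 and (1), the mean of this length is at most $C\rho_0/(\eta n)$.

Let $p$ be the density of $\rho$, so that $(\rho p)'=(n-\rho^2)p$. On an interval of length one, $\sup\rho p\le\int(\rho p+|(\rho p)'|)$. Summing over $\rho_0=R,R+1,\dots$, the near codewords contribute at most
$$\frac C{\eta n}\,\mathbb E\big[(\rho+|\rho^2-n|)\mathbf 1\{\rho>R\}\big]\le\frac C\eta\,\varepsilon\sqrt{L/n},$$
where the last step uses (17). ∎

## Appendix E: Proof of Theorem 4

Let $\Omega(\tau)=\Pr(U_1\ge\tau)$ for $U$ uniform on the unit sphere of $\mathbb R^n$. Integrating the density of $U_1$ gives
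$$\Omega(\tau)\asymp n^{-1/2}(1-\tau^2)^{(n-1)/2}\qquad(1/2\le\tau<1).\tag{19}$$
All implied constants in this appendix are absolute.

**Part 1.** Let the other codeword differ from the sent one by $e_1$. A confusion occurs if $R^2<\|w\|^2\le R^2+1$ and $w_1\ge1$. Given $\|w\|>R$, the second condition has probability at least $\Omega((n-1)^{-1/2})\ge1/C$ at every value of $\|w\|$.

The function $\Lambda(s)=-\ln\Pr(\|w\|^2>s)$ is convex because the $\chi_n^2$ density is log-concave. Chebyshev's inequality gives $\Lambda(n-\sqrt{8n})\le\ln(4/3)$, while $\Lambda(R^2)=L\ge\ln2$. By convexity and (1),
$$\Lambda(R^2+1)-\Lambda(R^2)\ge\frac{L-\ln(4/3)}{R^2-n+\sqrt{8n}}\ge\frac1C\min\{1,\sqrt{L/n}\}.$$
So the first condition has probability at least $\varepsilon\min\{1,\sqrt{L/n}\}/C$.

**Part 2.** Since $A=\sqrt{n\gamma}\ge1$, the pair of Part 1 fits on the sphere of radius $A$. It suffices unless $n$ and $\gamma$ both exceed a large absolute constant and $L\le\min\{\gamma,n\}$. Assume these conditions.

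Given $\|w\|>R$, the moment bounds of Appendix C show that, with probability at least $1/2$, both $|\xi|\le C$ and $|\|w\|^2-n|\le C\sqrt{nL}$. On this event $r^2=A^2+n+O(A)$. Together with (1), this gives
$$\beta:=\frac{r^2-A^2+R^2}{2rR}=\frac1{\sqrt{1+\gamma}}+O(n^{-1/2}).$$
The threshold in (12) is positive and satisfies $1-\tau^2=(R^2/A^2)(1-\beta^2)$. Under our assumptions, $|\beta|\le1/2$ and $1/2\le\tau<1$. By (19), $\ln\Omega(\tau(r))$ lies in a fixed interval of length $O(1+\sqrt{n/\gamma})$.

By the pigeonhole principle, some integer $i\ge1$ satisfies
$$\Pr\big(\|w\|>R,\ 2^{-i-1}<\Omega(\tau(r))\le2^{-i}\big)\ge\frac\varepsilon C\min\{1,\sqrt{\gamma/n}\}.$$
Draw $2^i+1$ codewords independently and uniformly from the sphere. Given the sent codeword and noise in the displayed event, exactly one other codeword lies within $R$ of $y$ with probability
$$2^i\,\Omega\,(1-\Omega)^{2^i-1}\ge\frac1{2e}.$$
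Since $L\le\gamma$, the ensemble mean of $P_{\rm con}$ is at least $\varepsilon\Theta/C$. Some codebook attains at least this value.

**Part 3.** Put $\Omega_0=\Omega(2^{-1/2})\asymp n^{-1/2}2^{-n/2}$. Take $x=0$ and add $\lfloor1/\Omega_0\rfloor$ independent uniform codewords of norm $\sqrt2R$. By (18), given noise of norm $\rho$, each covers independently with probability
$$\Omega\Big(\frac1{\sqrt2}\Big(1+\frac{(\rho-R)^2}{2\rho R}\Big)\Big).$$
For $R<\rho\le R+1$, this lies in $[\Omega_0/C,\Omega_0]$ by (1) and (19). Exactly one codeword then covers with probability at least $1/C$.

The density $p$ of $\rho$ has mode $\sqrt{n-1}<R$ and satisfies $(\ln p)''\le-1$. Hence $p(\rho+1)\le e^{-1/2}p(\rho)$ for $\rho\ge R$, and
$$\Pr(R<\rho\le R+1)\ge(1-e^{-1/2})\varepsilon.$$
The ensemble mean of $P_{\rm con}(0)$ is therefore at least $\varepsilon/C$. ∎
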